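# Feasibility and minimax inefficiency of estimator selection when the loss is weighted by unknown error covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice among linear estimators when each individual's squared error is weighted by a function of its unknown error distribution, such as the inverse covariance matrix. Individuals are independent, each is observed a fixed number $T$ of times, and each has its own error law, so the weights cannot be estimated consistently. The candidates satisfy conditions of the Li–Andrews type, and the best of them are uniformly consistent. For any compact class of symmetric error laws with bounded moments, we define an index $\delta$ and prove that an asymptotically optimal rule exists if and only if $\delta=0$. If the laws have smooth densities, the minimax risk ratio for choosing between two estimators is exactly $(1+\delta)/(1-\delta)$. For inverse covariance weights we obtain explicit answers that allow a growing number of candidates. With scalar errors and variance ratio $\kappa$, the minimax ratio is $\kappa$, falling to $(1+\kappa)^2/(4\kappa)$ under symmetry. With errors of a common smooth elliptical shape, it is one for arbitrary individual-specific stationary autocovariances, and $\sqrt\kappa$ for unrestricted $2\times2$ covariance matrices of condition number at most $\kappa$.

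## 1. Introduction

Consider $n$ individuals with observations

$$y_i=\mu_i+e_i\in\mathbb R^T,\qquad i=1,\dots,n,$$

where $T$ is fixed. The errors are independent, and $e_i$ has an unknown law $P_i$ with mean zero and covariance matrix $\Sigma_i=\Sigma(P_i)$. Means and laws may change with $n$. Let $y,\mu,e$ be the stacked vectors and $\Omega$ the covariance matrix of $e$.

We wish to choose among estimators $\hat\mu(h)=M_n(h)y$, where $M_n(h)$ is nonrandom and $h$ belongs to a finite set $\mathscr H_n$. The loss and risk are

$$L_n(h)=n^{-1}\sum_{i=1}^n|\hat\mu_i(h)-\mu_i|_{P_i}^2,\qquad R_n(h)=EL_n(h),$$

where $|x|_P^2=x'W(P)x$ and $W(\cdot)$ is a given positive definite matrix function. The main case is $W(P)=\Sigma(P)^{-1}$. The weight matrix is then $\Omega^{-1}$, and under normality $nL_n(h)/2$ is the Kullback–Leibler loss.

A rule $\hat h$ has *inefficiency at most $c$* if

$$\frac{L_n(\hat h)}{\min_hL_n(h)}\le c+o_p(1)\qquad\text{and}\qquad\frac{R_n(\hat h)}{\min_hR_n(h)}\le c+o_p(1).\tag{1.1}$$

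It is *asymptotically optimal* if this holds with $c=1$.

For Euclidean loss, Li (1987) established the optimality of cross-validation (CV), and Andrews (1991) showed that it survives heteroskedasticity. In his section 6, Andrews raised the cases of correlated errors and of the unknown weight $\Omega^{-1}$. He suggested that feasible rules might require structural knowledge of $\Omega$, such as a consistently estimable parametric model. We determine what knowledge is required in the model above. Three examples are carried through the paper.

*Example 1. Heteroskedastic errors of unknown shape:* Here $T=1$. The variances lie in $[1,\kappa]$ with $\kappa>1$, and $E\exp|e_i|\le\Lambda$ for a fixed $\Lambda>2\exp(\kappa/2)$. The laws are otherwise arbitrary. We consider this example with and without symmetry.

*Example 2. Stationary errors with individual-specific autocovariances:* Here $e_i=\Sigma_i^{1/2}\varepsilon_i$. The $\varepsilon_i$ are iid and spherically symmetric, with identity covariance and all moments finite. Their law is unknown, but the density $f$ of one coordinate is maximal at zero and has a bounded second derivative. Each $\Sigma_i$ is an arbitrary Toeplitz matrix, with eigenvalues bounded away from zero and infinity uniformly in $i$ and $n$. This includes random effects and stationary ARMA errors whose parameters differ freely across individuals.

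*Example 3. Unrestricted covariances:* This is Example 2 with $T\ge2$ and without the Toeplitz restriction.

In each example the weights are incidental parameters in the sense of Neyman and Scott (1948). Nevertheless, optimal selection is possible in Example 2. It is impossible in Examples 1 and 3.

The Euclidean theory has been extended to averaging by Hansen and Racine (2012), to clustered data by Xu and Huang (2012), and to many regressors by Anatolyev (2021). For weighted losses, Zhang, Ding, and Yang (2023) take the weights as given, while Liu, Okui, and Yoshimura (2016) estimate the variances. Gendre (2008) obtains a Kullback–Leibler oracle inequality, up to a logarithmic factor, from two independent copies of a heteroskedastic normal vector. Compton and Schramm (2026) allow incidental variances but study estimation of a common coefficient. None of these papers gives a necessary and sufficient condition or a minimax constant for the present problem.

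Several ingredients have precedents. For scalar errors, the score used in section 4 is a smoothed derivative of the logarithmic error underlying the geometric mean criterion of Armstrong and Collopy (1992). The search for moment functions valid at every value of an incidental parameter is in the spirit of Bonhomme (2012). Duality between approximation and two-prior lower bounds appears in Donoho and Liu (1991) and Polyanskiy and Wu (2019).

Section 2 introduces the selection procedure. Section 3 gives matching lower bounds. Section 4 treats inverse covariance weights, and section 5 summarizes the examples. Section 6 lists questions left open. Proofs are in section 7.

## 2. Score cross-validation

Except in Theorem 4.1(a), the $P_i$ belong to a weakly compact class $\mathscr P$ of laws that are symmetric about zero. The covariance matrices are nonsingular, moments of each order are bounded over $\mathscr P$, and $W$ is continuous on $\mathscr P$.

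Let $\mathscr S$ consist of finite sums of functions $x\mapsto\psi(\omega'x)$, where $\omega\in\mathbb R^T$ and $\psi$ is odd with bounded continuous first and second derivatives. For $s\in\mathscr S$, put $A_s(P)=E_P\nabla s(e_i)$. Define

$$\delta=\max_{|u|=1}\ \inf_{s\in\mathscr S}\ \max_{P\in\mathscr P}\frac{|W(P)^{-1}A_s(P)-u|_P}{|u|_P}.\tag{2.1}$$

The outer maximum is attained by upper semicontinuity. Taking $s(x)$ to be a small positive multiple of $u'x$ shows that $\delta<1$.

For small $z$, we have $E_Ps(e_i+z)\approx A_s(P)'z$. Thus $\delta$ measures how closely a single function of the residual can reproduce $u'W(P)z$ for all $P$ at once.

A *score* is a finite sum

$$S(u,x)=\sum_k\chi_k(u)s_k(x),$$

where $s_k\in\mathscr S$ and each $\chi_k$ is odd, Lipschitz, and homogeneous of degree one. It is *linear* if $\chi_k(u)=u_k$ for $k=1,\dots,T$. Its *size* is

$$\|S\|=\sum_k\operatorname{Lip}(\chi_k)\big(\sup|\nabla s_k|+\sup\|\nabla^2s_k\|\big).$$

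We also write

$$A_S(u,P)=\sum_k\chi_k(u)A_{s_k}(P),\qquad \delta(S)=\sup_{u\ne0,\,P}\frac{|W(P)^{-1}A_S(u,P)-u|_P}{|u|_P}.$$

Let $\tilde\mu(h)=\tilde M_n(h)y$ be the delete-one-individual version of $\hat\mu(h)$, so the diagonal $T\times T$ blocks of $\tilde M_n(h)$ vanish. Denote its risk by $\tilde R_n(h)$. Fix $\eta_n\to0$ more slowly than any power of $n$, for instance $\eta_n=1/\log n$. Given a score $S_n$, the procedure is as follows.

(i) Let $\hat h_c$ minimize the ordinary CV criterion $|y-\tilde\mu(h)|^2$.

(ii) Retain the set $\mathscr G_n$ of those $h$ for which $\max_i|\tilde\mu_i(h)-\tilde\mu_i(\hat h_c)|\le\eta_n$.

(iii) Let $\hat h_S$ minimize $D_n(h,\hat h_c)$ over $\mathscr G_n$, where

$$D_n(h,g)=-2\sum_{i=1}^nS_n\Big(\tilde\mu_i(h)-\tilde\mu_i(g),\ y_i-\frac{\tilde\mu_i(h)+\tilde\mu_i(g)}2\Big).\tag{2.2}$$

When $S_n(u,x)=u'x$, (2.2) is a difference of ordinary CV criteria.

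We call a sequence of selection problems *regular* if it satisfies four conditions.

**(B.1)** The operator norms of $M_n(h)$ and $\tilde M_n(h)$ are uniformly bounded.

**(B.2)** For some positive integer $m$,
$$\sum_{h\in\mathscr H_n}\big[\eta_nn\min\{R_n(h),\tilde R_n(h)\}\big]^{-m}\to0.$$

**(B.3)** $\min_h\tilde R_n(h)\to0$, and $R_n(h_n)/\tilde R_n(h_n)\to1$ whenever either risk tends to zero.

**(B.4)** For every finite $C\ge1$,
$$\max\big\{|\tilde\mu_i(h)-\mu_i|:\ i\le n,\ \tilde R_n(h)\le C\min_g\tilde R_n(g)\big\}=o_p(\eta_n).$$

Apart from the slowly vanishing factor $\eta_n$, the first three correspond to the conditions in Andrews' theorem on CV. The fourth is additional. It asks for uniform consistency of the rate-optimal candidates only.

These conditions cover least squares model selection and series estimation. Suppose each $M=M_n(h)$ is an orthogonal projection whose diagonal blocks satisfy $\|M_{ii}\|\le\min\{1-c,\ C\operatorname{tr}M/n\}$. Suppose also that $|\mathscr H_n|\le n^C$, that $\min_hn\tilde R_n(h)\ge n^c$, and that the rate-optimal candidates have $\max_iE|\tilde\mu_i-\mu_i|^2=O(n^{-c})$, for constants $c,C>0$. The identity

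$$\hat\mu_i-\mu_i=M_{ii}e_i+(I-M_{ii})(\tilde\mu_i-\mu_i)$$

gives (B.1) and $\tilde R_n=O(R_n)$, hence (B.2). Markov's inequality with a high moment gives (B.4). Finally,

$$\|\tilde M\|_F^2\ge\sum_i\operatorname{tr}(M_{ii}-M_{ii}^2)\ge c\operatorname{tr}M.$$

It follows that $\max_i\|M_{ii}\|=O(\tilde R_n)$ and $E|\hat\mu-\tilde\mu|^2=O(n\tilde R_n^2)$, which gives (B.3).

**Theorem 2.1.** *Consider a regular sequence and scores with $\|S_n\|=O(\eta_n^{-1/4})$.*

*(a) Suppose the $S_n$ are linear and $A_{S_n}(u,P)\to B(P)u$ uniformly in $P$ and $|u|=1$. Suppose $B(P)$ is symmetric and $c_1W(P)\le B(P)\le c_2W(P)$ with $c_1>0$. Then $\hat h_S$ has inefficiency at most $c_2/c_1$.*

*(b) If there are two candidates and $\limsup\delta(S_n)\le\delta$, then $\hat h_S$ has inefficiency at most $(1+\delta)/(1-\delta)$.*

*(c) Scores as in (b) exist and depend only on $\mathscr P$, $W$, and $\eta_n$. If $\delta=0$, there are scores as in (a) with $B=W$.*

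## 3. Lower bounds

A rule may now be any function of the data, possibly randomized. It may depend on $n$, $\mathscr P$, $W$, and the candidates. For the exact constant we use the following condition.

**(S)** The laws have positive, twice continuously differentiable densities $f_P(x)$, jointly measurable in $(P,x)$, with
$$\sup_{P\in\mathscr P,\ |b|\le1}\int\frac{\|\nabla^2f_P(x-b)\|^2}{f_P(x)}\,dx<\infty.$$

This holds for compact classes of nonsingular normal laws and, by convexity, for mixtures of their members.

**Theorem 3.1.** *Suppose $\delta>0$.*

*(a) There is a constant $c^*>1$ with the following property. For every rule and every $a\in(0,1)$, there is a regular sequence with two candidates, both having $nR_n(h)$ of order $n^a$, such that*
$$\liminf_n\Pr\big\{R_n(\hat h)\ge c\min_hR_n(h)\big\}\ge\tfrac12\quad\text{for all }c<c^*.\tag{3.1}$$

*(b) Under (S) and for $a<1/2$, one may take $c^*=(1+\delta)/(1-\delta)$.*

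The *minimax inefficiency* of a collection of regular sequences is the infimum of the $c$ for which a single rule satisfies (1.1) along all of them. Theorems 2.1 and 3.1 give the main conclusion.

**Corollary 3.1.** *For $\mathscr P$ and $W$ as in section 2, a rule that is asymptotically optimal along every regular sequence exists if and only if $\delta=0$. Under (S), the minimax inefficiency for regular sequences with two candidates is $(1+\delta)/(1-\delta)$. Score cross-validation attains both bounds.*

## 4. Inverse covariance weights

Throughout this section $W(P)=\Sigma(P)^{-1}$. The number of candidates is limited only by regularity.

*Example 1 (cont.).*

**Theorem 4.1.** *(a) In Example 1 the minimax inefficiency is $\kappa$, and ordinary CV attains it.*

*(b) If the errors are also symmetric, it is $(1+\kappa)^2/(4\kappa)$. It is attained by score cross-validation with truncations of $s(x)=(1+\kappa)x-x^3/3$.*

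The second value is the Kantorovich constant, familiar from efficiency bounds for least squares [Watson (1955)]. At $\kappa=4$, symmetry lowers the minimax inefficiency from $4$ to $25/16$.

*Example 2 (cont.).* We use linear scores with components

$$s_t(x)=\sum_jc_{tj}\,\frac{\omega_j'x}{(\omega_j'x)^2+\lambda_n^2},\qquad t=1,\dots,T,\tag{4.1}$$

where $\lambda_n=\eta_n^{1/16}$ and the $\omega_j$ are unit vectors.

**Theorem 4.2.** *For every $T$, there are scores of the form (4.1), depending only on $T$ and $\eta_n$, for which $\hat h_S$ is asymptotically optimal along every regular sequence in Example 2.*

Here $\Omega$ has $nT$ free parameters, as many as there are observations. The rule uses neither the law of $\varepsilon_i$ nor the bounds on the eigenvalues.

*Example 3 (cont.).*

**Theorem 4.3.** *(a) In Example 3, no rule is asymptotically optimal along all regular sequences. This remains true if the law of $\varepsilon_i$ is known and the $\Sigma_i$ are confined to any given compact set of positive definite matrices with nonempty interior.*

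*(b) If $T=2$ and the condition numbers of the $\Sigma_i$ are at most $\kappa$, the minimax inefficiency in Example 3 is $\sqrt\kappa$. One rule with scores of the form (4.1) attains it for all $\kappa$.*

In (b), as in Examples 2 and 3 generally, the bounds on the eigenvalues may differ from one sequence to another.

*Remark.* Feasibility is not decided by the number of parameters, nor by identification of the distribution of the $\Sigma_i$. Take normal errors with

$$\Sigma=\begin{pmatrix}a&b&c\\b&a&0\\c&0&a\end{pmatrix},\tag{4.2}$$

where $(a,b,c)$ ranges over a small closed ball around $(1,0,0)$. This family has three parameters, like the stationary family for $T=3$. A mixture of its laws determines the mixing distribution. Yet $\delta>0$, as shown in section 7.

## 5. Summary of results for Examples 1–3

For regular sequences and the weight $\Omega^{-1}$, the results are as follows.

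| Errors | Minimax inefficiency |
|---|---|
| Example 1 | $\kappa$ |
| Example 1, symmetric | $(1+\kappa)^2/(4\kappa)$ |
| Example 2, any $T$ | $1$ |
| Example 3, $T=2$, condition number at most $\kappa$ | $\sqrt\kappa$ |
| Example 3, any $T\ge2$, covariance set with interior | greater than $1$ |

## 6. Extensions

Three questions are left open. First, when $\delta>0$ and there are many candidates, we have shown that the two-candidate constant is attainable only in the cases of section 4. Second, the constant in Theorem 4.3(b) has not been found for $T\ge3$. Third, the proof of Theorem 4.2 gives no bound on the coefficients in (4.1), and hence no rate in (1.1). Those coefficients solve an approximation problem that does not involve the data.

## 7. Proofs

Constants $C$ do not depend on $n$, $h$, or $i$, and $\|\cdot\|_p$ denotes the $L^p$ norm. Write

$$d(h)=\tilde\mu(h)-\mu=b(h)+\tilde M_n(h)e,\qquad N(h)=n\tilde R_n(h).$$

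The eigenvalues of $W(P)$ and $\Sigma(P)$ are bounded away from zero and infinity. Hence $N(h)$ is comparable to $|b(h)|^2+\|\tilde M_n(h)\|_F^2$.

We use a standard extension of Whittle's (1960) inequality. Let $I$ range over nonempty sets of at most three individuals. Suppose $F_I$ is a function of $(e_i)_{i\in I}$ that integrates to zero in each argument. Then, for $p\ge2$,

$$\Big\|\sum_IF_I\Big\|_p^2\le C_p\sum_I\|F_I\|_p^2.\tag{7.1}$$

Indeed, the inequalities of Burkholder (1973) and Minkowski give $\|\sum X_j\|_p^2\le C_p\sum\|X_j\|_p^2$ for martingale differences. Apply this after grouping by the largest element of $I$, and repeat within each group.

### Proof of Theorem 2.1

*Step 1: the preliminary selection.* For a nonrandom symmetric $V$ of bounded operator norm, (7.1) and (B.1) give

$$\|d'Vd-Ed'Vd\|_p^2\le C\big(|\tilde M'Vb|^2+\|\tilde M'V\tilde M\|_F^2\big)\le CN(h).$$

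Since the diagonal blocks of $\tilde M$ vanish, they also give $\|e'd\|_p^2\le CN(h)$. Markov's inequality with $p=2m$, together with (B.2), yields

$$\max_h\frac{|d'Vd-Ed'Vd|+|e'd|}{N(h)}\to_p0.\tag{7.2}$$

In the same way, $\max_h|L_n(h)/R_n(h)-1|\to_p0$.

The CV criterion equals $|e|^2-2e'd+|d|^2$. Thus $\hat h_c$ minimizes $E|d(h)|^2$ up to a factor $1+o_p(1)$. Symmetry has not been used so far.

In particular, $N(\hat h_c)\le C\min N$ with probability tending to one. By (B.4), for any fixed $C$, the following also hold with probability tending to one:

$$\{h:N(h)\le C\min N\}\subset\mathscr G_n,\qquad\max_{h\in\mathscr G_n}\max_i|d_i(h)|\le2\eta_n.\tag{7.3}$$

Let $\mathscr H_n^0=\{h:\max_i|b_i(h)|\le N(h)^{1/4}\}$. The moments of $d_i-b_i$ are bounded by (B.1). For $h\notin\mathscr H_n^0$, this implies

$$\Pr\{\max_i|d_i(h)|\le1\}\le CN(h)^{-m}.$$

Therefore $\mathscr G_n\subset\mathscr H_n^0$ with probability tending to one.

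*Step 2: expansion of the criterion.* For a pair $(h,g)$, put

$$u_i=d_i(h)-d_i(g),\qquad z_i=\tfrac12\{d_i(h)+d_i(g)\},\qquad N=N(h)+N(g).$$

Expanding $s_k(e_i-z_i)$ gives

$$D_n(h,g)=2\sum_iA_{S_n}(u_i,P_i)'z_i-2U+\mathrm{Rem},$$

where

$$U=\sum_i\sum_k\chi_k(u_i)\big\{s_k(e_i)-[\nabla s_k(e_i)-A_{s_k}(P_i)]'z_i\big\}$$

and $|\mathrm{Rem}|\le\|S_n\|\sum_i|u_i||z_i|^2$. By (7.2) and (7.3), $\mathrm{Rem}=O_p(\eta_n^{3/4})N$ uniformly over $h,g\in\mathscr G_n$. Note that $Es_k(e_i)=0$ by symmetry, and that $(u_i,z_i)$ is independent of $e_i$.

*Step 3: the stochastic term.* We claim that, for $h,g\in\mathscr H_n^0$,

$$\|U\|_p\le C_p\|S_n\|N^{3/4}.\tag{7.4}$$

The claim is for every $p\ge2$ when the score is linear, and for $p=2$ in general.

For a linear score, $U$ is a sum of boundedly many expressions $\sum\xi_ix_i$ and $\sum\xi_ix_i\bar x_i$. Here $\xi_i$ is a centered function of $e_i$ with $\|\xi_i\|_p\le C_p\|S_n\|$, and

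$$x_i=a_i+\sum_{j\ne i}K_{ij}e_j,\qquad \bar x_i=\bar a_i+\sum_{j\ne i}\bar K_{ij}e_j$$

are coordinates of $u_i$ and $z_i$. Put $v_i=\sum_j|K_{ij}|^2$ and $\bar v_i=\sum_j|\bar K_{ij}|^2$. Then

$$v_i+\bar v_i\le C,\qquad |a_i|+|\bar a_i|\le CN^{1/4},\qquad\sum_i(a_i^2+\bar a_i^2+v_i+\bar v_i)\le CN.$$

Inequality (7.1) bounds the first expression by $C\|S_n\|N^{1/2}$. The second is a sum of terms of four types, with distinct indices in each:

$$\xi_iE(x_i\bar x_i),\qquad \xi_i(a_i\bar K_{ij}+\bar a_iK_{ij})e_j,$$

$$\xi_iK_{ij}(e_je_j'-\Sigma_j)\bar K_{ij}',\qquad \xi_i(K_{ij}e_j)(\bar K_{il}e_l).$$

Each term integrates to zero in each argument. The sum of their squared $L^p$ norms is at most

$$C\|S_n\|^2\sum_i(a_i^2+v_i)(\bar a_i^2+\bar v_i)\le C\|S_n\|^2N^{3/2}.$$

Hence (7.1) gives (7.4).

For a general score, write $U=\sum U_i$, and let $E_j$ denote integration over $e_j$. Since $E_iU_i=0$, for $i\ne j$ we have

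$$EU_iU_j=E(U_i-E_jU_i)(U_j-E_iU_j).$$

Consequently,

$$EU^2\le\sum_iEU_i^2+\sum_{i\ne j}E(U_i-U_i^{(j)})^2,$$

where $U_i^{(j)}$ uses an independent copy of $e_j$. The $\chi_k$ are Lipschitz and vanish at zero, and $\|u_i\|_4+\|z_i\|_4\le CN^{1/4}$. By Hölder's inequality,

$$EU_i^2\le C\|S_n\|^2N^{1/2}\|u_i\|_4^2,$$

$$E(U_i-U_i^{(j)})^2\le C\|S_n\|^2N^{1/2}\big(\|\tilde M_{ij}(h)\|^2+\|\tilde M_{ij}(g)\|^2\big).$$

By (7.1), $\sum_i\|u_i\|_4^2\le CN$. Summation proves (7.4) for $p=2$.

For linear scores, take $p=8m$ to obtain

$$\Pr\{|U|>\epsilon N\}\le C_\epsilon[\eta_nN(h)]^{-m}[\eta_nN(g)]^{-m}.$$

The sum over pairs tends to zero by (B.2). With two candidates, $p=2$ suffices. In either case, uniformly over $h,g\in\mathscr G_n$,

$$D_n(h,g)=2\sum_iA_{S_n}(u_i,P_i)'z_i+o_p(1)\{N(h)+N(g)\}.\tag{7.5}$$

*Step 4: parts (a) and (b).* In (a), let $N_B(h)=\sum_iEd_i(h)'B(P_i)d_i(h)$. For symmetric $B$,

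$$2u_i'Bz_i=d_i(h)'Bd_i(h)-d_i(g)'Bd_i(g).$$

By (7.2) and (7.5),

$$D_n(h,\hat h_c)=N_B(h)-N_B(\hat h_c)+o_p(1)N_B(h)$$

uniformly on $\mathscr G_n$. By (7.3), this set contains a minimizer of $N_B$ with probability tending to one. Thus $N_B(\hat h_S)\le(1+o_p(1))\min N_B$, and so $N(\hat h_S)\le(c_2/c_1+o_p(1))\min N$.

In (b), use

$$2|u_i|_{P_i}|z_i|_{P_i}\le|d_i(h)|_{P_i}^2+|d_i(g)|_{P_i}^2$$

in (7.5). This gives

$$D_n(h,g)\ge(1-\delta-o_p(1))N(h)-(1+\delta+o_p(1))N(g).$$

Let $h^*$ minimize $N$. There are two candidates and $D_n$ is antisymmetric, so $D_n(\hat h_S,h^*)\le0$ whenever $h^*\in\mathscr G_n$. The required bound on $N(\hat h_S)$ follows.

In both cases, (B.3) gives $\min R_n/\min\tilde R_n\to1$ and $R_n(\hat h_S)/\tilde R_n(\hat h_S)\to_p1$. Together with the uniform convergence of $L_n/R_n$, this proves (1.1).

*Step 5: part (c).* Fix $\epsilon>0$. By compactness, there is a finite open cover of the unit sphere, with a function $s_k$ for each member, such that the ratio in (2.1) is below $\delta+\epsilon$ on that member for all $P$. Let $\phi_k$ be a subordinate Lipschitz partition of unity, and set

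$$\chi_k(u)=\tfrac12|u|\{\phi_k(u/|u|)-\phi_k(-u/|u|)\}.$$

Convexity of the norm gives $\delta(S)\le\delta+\epsilon$.

If $\delta=0$, choose instead $s_t$ with $A_{s_t}$ uniformly within $\epsilon$ of $W\iota_t$, where $\iota_t$ is the $t$th coordinate vector. This gives a linear score. In both cases, let $\epsilon\to0$ slowly enough to meet the size bound. $\square$

### A two-prior lemma

Fix a unit vector $u$ and $a\in(0,1)$, and put $\beta=n^{(a-1)/2}$. The two candidates estimate every $\mu_i$ by $(1+\beta)\bar y$ and by $(1-\beta)\bar y$, respectively, where $\bar y=n^{-1}\sum y_i$. Their delete-one versions use the mean of the other individuals.

**Lemma 7.1.** *Let $\Pi_n^\pm$ be distributions of a pair $(w,P)$. Suppose $w$ is uniformly bounded with mean zero. Suppose the laws $P$ have mean zero and uniformly bounded moments, and the eigenvalues of $\Sigma(P)$ and $W(P)$ are bounded away from zero and infinity. Assume*

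$$E^\pm|w\mp u|_P^2\to\ell_0>0,\qquad E^\pm|w\pm u|_P^2\to\ell_1>\ell_0.$$

*Draw $(w_i,P_i)$ independently from $\Pi_n^\pm$ and set $\mu_i=u+\beta w_i$. If the total variation distance between the two resulting laws of $y$ tends to zero, then every rule satisfies (3.1), with $c^*=\ell_1/\ell_0$, along some regular sequence with $nR_n(h)$ of order $n^a$.*

*Proof.* Under each prior, there is a set of parameters of probability tending to one on which $\bar w$ and the averages $n^{-1}\sum|w_i\pm u|_{P_i}^2$ converge uniformly to their limits.

On this set, both the full and the delete-one estimators have biases $\beta(\pm u-w_i+o(1))$, uniformly in $i$. Their total variances are $O(1)$, and their largest stochastic errors are $O_p(n^{-1/2})$. Hence (B.1)–(B.4) hold, and the total risks are $n^a(\ell_0+o(1))$ and $n^a(\ell_1+o(1))$.

The better candidate has the sign of the prior. For any rule, the probabilities of choosing the wrong sign sum over the two priors to at least $1-o(1)$. So for each $n$, some parameter in one of the two sets has error probability at least $1/2-o(1)$. $\square$

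### Proof of Theorem 3.1

Let $u$ attain (2.1). Give $C(\mathscr P,\mathbb R^T)$ the norm $\max_P|W(P)^{-1}A(P)|_P/|u|_P$. The distance from $Wu$ to the linear space $\{A_s:s\in\mathscr S\}$ is $\delta$.

By the Hahn–Banach theorem, a functional of norm one annihilates this space and takes the value $\delta$ at $Wu$. By the Riesz theorem it has the form $A\mapsto\int A'v\,d\pi$. We may rescale the positive measure $\pi$ so that $|v(P)|_P=|u|_P$, and the norm of the functional is then $\int|u|_P^2\,d\pi$. Normalizing $\pi$ to a probability measure gives

$$\int A_s'v\,d\pi=0\quad(s\in\mathscr S),\qquad\int u'Wv\,d\pi=\delta\ell,\qquad\ell=\int|u|_P^2\,d\pi.$$

Let $\varphi_P$ be the characteristic function of $P$, which is real. Taking $s$ linear and $s(x)=\sin\omega'x$ shows that

$$\int v\,d\pi=0,\qquad\int\omega'v(P)\,\varphi_P(\omega)\,\pi(dP)=0\quad\text{for all }\omega.\tag{7.6}$$

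(a) Let $Q$ be uniform on the unit ball. Let $\zeta\ge0$ be a nonzero, smooth, even function supported inside the ball, small enough that $|v'\nabla\zeta|\le1$. Under $\Pi^\pm$, draw $P$ from $\pi$, and give $w$ the density $1\mp v(P)'\nabla\zeta(w)$ with respect to $Q$.

Integration by parts gives $E^\pm(w\mid P)=\pm c_0v(P)$, where $c_0=\int\zeta\,dQ>0$. Thus $E^\pm w=0$. Since $\nabla\zeta$ is odd, $E^\pm|w|_P^2$ does not depend on the sign. The moment conditions of Lemma 7.1 therefore hold with $\ell_1-\ell_0=4c_0\delta\ell>0$. Also $\ell_0>0$, because $w$ has a density.

Another integration by parts shows that the two characteristic functions of $y_i$ differ, at each $\omega$, by a multiple of the second integral in (7.6). So the two laws of $y$ coincide, and the lemma applies.

(b) Draw $P$ from $\pi$ and let $w=\pm v(P)$. Then $\ell_0=2(1-\delta)\ell$ and $\ell_1=2(1+\delta)\ell$. Let $p_\pm$ be the density of $y_i-u$, and let $p_0=\int f_P\,d\pi$. By (7.6) the linear Taylor term vanishes, so that

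$$p_\pm(x)-p_0(x)=\beta^2\int\!\!\int_0^1(1-r)\,v'\nabla^2f_P(x\mp r\beta v)\,v\,dr\,\pi(dP)$$

almost everywhere. To check this identity, note that both sides are integrable and have the same Fourier transform.

The Cauchy–Schwarz inequality and (S) give $\int(p_\pm-p_0)^2/p_0\le C\beta^4$. When $a<1/2$ we have $n\beta^4\to0$. Both product laws then approach that of $p_0$ in total variation, and the lemma applies. $\square$

### Proof of Theorem 4.1

(a) The weights lie in $[1/\kappa,1]$. Step 1 of the proof of Theorem 2.1 and (B.3) therefore show that CV has inefficiency at most $\kappa$.

For the lower bound, let $f_1$ and $f_2$ be the centered normal densities with variances $1+\beta^2$ and $\kappa$. Let $\zeta$ be odd, bounded, and compactly supported, with $\int x\zeta(x)\,dx=1$. Under $\Pi_n^\pm$, give $y_i-1$ either the density $f_1\pm\beta\zeta$ or the density $f_2\mp\beta\zeta$, with equal probabilities.

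The two types have $w=\pm1$ and $w=\mp1$, and variances $1$ and $\kappa-\beta^2$. For large $n$, their centered laws belong to Example 1. The mixture does not depend on the sign. Lemma 7.1 applies with $u=1$, $\ell_0=2/\kappa$, and $\ell_1=2$.

(b) Let $s$ be odd with

$$s'(x)=1+\kappa-\frac{x^2}{1+x^2/k^2},$$

and let $k\to\infty$ slowly enough to meet the size bound. Then $A_s\to B=1+\kappa-\sigma^2$ uniformly. For $\sigma^2\in[1,\kappa]$ we have $\kappa\le\sigma^2B\le(1+\kappa)^2/4$. Theorem 2.1(a) gives the upper bound.

For the lower bound, take the class consisting of $N(0,1)$, $N(0,\kappa)$, and their equal mixture. It satisfies (S). For any $s$, the value of $A_s$ at the mixture is the average of its other two values. If all three relative errors are at most $\delta'<1$, then

$$\frac{1-\delta'}2\Big(1+\frac1\kappa\Big)\le(1+\delta')\frac2{1+\kappa}.$$

Thus $(1+\delta)/(1-\delta)\ge(1+\kappa)^2/(4\kappa)$ for this class. Apply Theorem 3.1(b). $\square$

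### Proof of Theorem 4.2

*Step 1: an approximation result.* Let $\mathscr T_k$ be the compact set of Toeplitz matrices with unit diagonal and smallest eigenvalue at least $1/k$. We claim that the functions

$$\Sigma\mapsto\frac{\omega}{\omega'\Sigma\omega},\qquad\omega\ne0,$$

span a dense subspace of $C(\mathscr T_k,\mathbb R^T)$. This is immediate for $T=1$, so let $T\ge2$. It suffices to show that a vector measure $\nu$ annihilating all these functions is zero.

Identify $\Sigma$ with its autocorrelations $\rho=(1,\rho_1,\dots,\rho_{T-1})'$. Then $\omega'\Sigma\omega=q(\omega)'\rho$, where

$$q_0(\omega)=\sum_t\omega_t^2,\qquad q_j(\omega)=2\sum_t\omega_t\omega_{t+j}\quad(j\ge1).$$

The vector function $F(x)=\int(x'\rho)^{-1}\nu(d\rho)$ is real analytic on a neighborhood of $q(\mathbb R^T\setminus\{0\})$. By assumption,

$$\omega'F(q(\omega))=0\quad\text{for all }\omega\ne0.\tag{7.7}$$

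We now use the classical nonuniqueness of moving average representations. Identify $\omega$ with the polynomial $\sum_t\omega_tz^{t-1}$. Its modulus on the unit circle determines $q(\omega)$. Consider the open set of polynomials

$$c\prod_{j=1}^{T-1}(z-r_j),$$

with $c\ne0$ and distinct $r_j\in(0,1)$. Replacing any factor $z-r_j$ by $1-r_jz$ leaves $q(\omega)$ unchanged.

These two factors span the polynomials of degree at most one. By multilinearity, the $2^{T-1}$ resulting products span all polynomials of degree at most $T-1$. By (7.7), the vector $F(q(\omega))$ is orthogonal to all of these products, so it is zero.

Analyticity extends the identity $F\circ q=0$ to the connected set $\mathbb R^T\setminus\{0\}$. The Jacobian of $q$ at $\iota_1$ is $2I$, so $F$ vanishes near $(1,0,\dots,0)$. Its derivatives at that point are nonzero multiples of the moments of $\nu$. All these moments vanish and $\nu$ has compact support, so $\nu=0$.

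We may therefore choose, for each $k$, a finite list of unit vectors and coefficients such that

$$\max_{\Sigma\in\mathscr T_k}\Big|\sum_jc_{tj}\frac{\omega_j}{\omega_j'\Sigma\omega_j}-\Sigma^{-1}\iota_t\Big|\le\frac1k,\qquad t=1,\dots,T.\tag{7.8}$$

Both terms are homogeneous of degree $-1$ in $\Sigma$. The approximation thus converges uniformly on every compact set of positive definite Toeplitz matrices.

*Step 2: the scores.* Let $\psi_\lambda(x)=x/(x^2+\lambda^2)$. The conditions on $f$ give $|f(x)-f(0)|\le Cx^2$ and

$$\gamma=\int\frac{f(0)-f(x)}{x^2}\,dx\in(0,\infty).$$

Also $\int\psi_\lambda'=0$ and

$$0\le\psi_\lambda'(x)+x^{-2}\le\frac{3\lambda^2}{x^2(x^2+\lambda^2)}.$$

Integrating against $f(x)-f(0)$ gives $\int\psi_\lambda'f=\gamma+O(\lambda)$. By spherical symmetry, $\omega'e_i/(\omega'\Sigma_i\omega)^{1/2}$ has density $f$. Hence

$$E\nabla\{\psi_\lambda(\omega'e_i)\}=\{\gamma+O(\lambda)\}\frac{\omega}{\omega'\Sigma_i\omega},\tag{7.9}$$

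uniformly over unit $\omega$ and compact sets of positive definite covariance matrices.

In (4.1), use the $k_n$th list, with $k_n\to\infty$ so slowly that $\sum_{t,j}|c_{tj}|\le\lambda_n^{-1/2}$ for large $n$. The size is $O(\lambda_n^{-7/2})=O(\eta_n^{-1/4})$. By (7.8) and (7.9), Theorem 2.1(a) applies with $B=\gamma\Sigma^{-1}$ and $c_1=c_2=\gamma$. $\square$

### Proof of Theorem 4.3 and the remark

For a fixed spherical law, every $A_s$ is a finite sum of functions

$$A(\Sigma)=\omega\,G(\omega'\Sigma\omega),\tag{7.10}$$

with $G$ continuously differentiable on $(0,\infty)$.

*Part (a).* In the coordinates $\sigma_{jk}$, $j\le k$, of $\Sigma$, each function (7.10) satisfies

$$2\,\partial A_2/\partial\sigma_{11}=\partial A_1/\partial\sigma_{12}.$$

Uniform limits on an open set satisfy this equation in the sense of distributions. If $\delta=0$, it therefore holds for $A=W\iota_2$, where $W=\Sigma^{-1}$. Differentiation reduces it to $W_{12}^2=W_{11}W_{22}$, which contradicts positive definiteness. Hence $\delta>0$, and Theorem 3.1(a) applies.

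*The remark.* For the family (4.2), the functions (7.10) satisfy $\partial A_3/\partial b=\partial A_2/\partial c$. For $A=\Sigma^{-1}\iota_2$, the difference of these derivatives is $c/[a(a^2-b^2-c^2)]$. Thus $\delta>0$.

On the other hand, the map $\omega\mapsto(|\omega|^2,2\omega_1\omega_2,2\omega_1\omega_3)$ has a nonsingular Jacobian at $\iota_1$. The characteristic function of a mixture therefore gives the Laplace transform of the mixing law on an open set, and this determines that law.

*Part (b), upper bound.* Put

$$a(\theta)=(\cos\theta,\sin\theta)',\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Integration in an eigenbasis gives

$$B(\Sigma)=\frac1\pi\int_0^{2\pi}\frac{a(\theta)a(\theta)'}{a(\theta)'\Sigma a(\theta)}\,d\theta=\frac{2\Sigma^{-1/2}}{\operatorname{tr}\Sigma^{1/2}}.$$

This is the same integral that yields the bivariate spatial sign covariance matrix [see Dürre, Vogel, and Fried (2015)]. It follows that

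$$(1-r)\Sigma^{-1}\le B(\Sigma)\le(1+r)\Sigma^{-1}.$$

Use Riemann sums for the integral as the lists in (4.1). By (7.9) and Theorem 2.1(a), the inefficiency is at most $(1+r)/(1-r)=\sqrt\kappa$.

*Part (b), lower bound.* Assume $\kappa>1$, and set

$$\tau=\frac{2r}{1+r^2}=\frac{\kappa-1}{\kappa+1},\qquad p(\theta)=1+\tau\cos\theta,$$

$$J_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix},\qquad\Sigma_\theta=I+\tau J_\theta.$$

Consider the normal laws with covariance $c\Sigma_\theta$, where $\Lambda^{-1}\le c\le\Lambda$. All have condition number $\kappa$. By Theorem 3.1(b), it suffices to show that the index of this class is at least $r-o(1)$ as $\Lambda\to\infty$.

Take $u=\iota_1$ and write $|x|_\theta^2=x'\Sigma_\theta^{-1}x$. Suppose $A=A_s$ has relative error at most $\delta'\le1$ in (2.1). Then $|A(c\Sigma_\theta)|\le C/c$, where from now on constants depend only on $\kappa$. Define

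$$\bar A(\theta)=\frac1{2\log\Lambda}\int_{1/\Lambda}^{\Lambda}A(c\Sigma_\theta)\,dc.$$

This is an average of the vectors $cA(c\Sigma_\theta)$, so

$$|\Sigma_\theta\bar A(\theta)-u|_\theta\le\delta'|u|_\theta.\tag{7.11}$$

Let $\alpha$ and $\theta$ be independent uniform angles. For every $x>0$ and every integer $k\ge1$,

$$E\Big[A\big(xp(\alpha)\Sigma_\theta\big)'\big\{\cos((k-1)\alpha)\,a(k\theta)-\cos(k\alpha)\,a((1-k)\theta)\big\}\Big]=0.\tag{7.12}$$

To verify this for (7.10), take $\omega=a(\phi)$ and substitute $\theta=2\phi+\vartheta$. Terms that are odd in $\vartheta$ vanish. What remains is $\cos((2k-1)\phi)$ times

$$E\Big[G\big(xp(\alpha)p(\vartheta)\big)\big\{\cos((k-1)\alpha)\cos k\vartheta-\cos k\alpha\cos((k-1)\vartheta)\big\}\Big].$$

This expectation is zero, because exchanging $\alpha$ and $\vartheta$ changes its sign.

Integrate (7.12) over $x\in[1/\Lambda',\Lambda']$, where $\Lambda'=(1-\tau)\Lambda$. The variable $c=xp(\alpha)$ stays in $[1/\Lambda,\Lambda]$ and omits a set of bounded logarithmic length. Therefore

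$$\int_{1/\Lambda'}^{\Lambda'}A\big(xp(\alpha)\Sigma_\theta\big)\,dx=\frac{2\log\Lambda}{p(\alpha)}\bar A(\theta)+O(1).$$

The Poisson kernel expansion gives $E[\cos(k\alpha)/p(\alpha)]=(-r)^k/\sqrt{1-\tau^2}$. Hence, uniformly in $k$ and $A$,

$$r^{k-1}E\big[\bar A(\theta)'\{a(k\theta)+r\,a((1-k)\theta)\}\big]=O(1/\log\Lambda).\tag{7.13}$$

The left side is also $O(r^{k-1})$, since $\bar A$ is bounded. The same expansion gives

$$\sum_{k\ge1}r^{k-1}\{a(k\theta)+r\,a((1-k)\theta)\}=g(\theta)a(\theta),\qquad g(\theta)=\frac{\sqrt{1-\tau^2}}{1-\tau\cos\theta}.$$

Summing (7.13) over $k$ shows that $E[g\,\bar A'a]\to0$, uniformly in $A$.

Finally, $a(\theta)=J_\theta u$ and $\Sigma_\theta^{-1}=(I-\tau J_\theta)/(1-\tau^2)$. Thus

$$|a(\theta)|_\theta^2=|u|_\theta^2=\frac{1-\tau\cos\theta}{1-\tau^2},\qquad u'\Sigma_\theta^{-1}a(\theta)=\frac{\cos\theta-\tau}{1-\tau^2}.$$

We have $Eg=1$, $E[g\cos\theta]=r$, and $\tau-r=r\sqrt{1-\tau^2}$. By (7.11) and the Cauchy–Schwarz inequality,

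$$\frac r{\sqrt{1-\tau^2}}+o(1)=E\big[g\,(\bar A-\Sigma_\theta^{-1}u)'a\big]\le\delta'E\big[g\,|u|_\theta^2\big]=\frac{\delta'}{\sqrt{1-\tau^2}}.$$

Hence $\delta'\ge r-o(1)$, as required. $\square$
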